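# Truthful Proportional Committees in Large Electorates with Independent Uncertain Approvals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the election of $k$ out of $m$ candidates by $n$ strategic voters whose approval sets are drawn independently from known distributions. In sufficiently large electorates, randomized rules that depend on these distributions can be exactly Bayesian incentive compatible while meeting a proportionality guarantee on every profile.

In the Lottery model we obtain proportional justified representation (PJR) if every committee leaves an $\varepsilon$ fraction of the voters unrepresented in expectation. Without this assumption we obtain PJR with quota $(1+\varepsilon)n/k$. In both cases $\mathrm{poly}(k,1/\varepsilon)\log m$ voters suffice, and truth-telling stays optimal for a voter who has seen a $1/\mathrm{poly}(k,1/\varepsilon)$ fraction of the ballots. We also obtain the core with quota $2n/k$. If approvals are independent across candidates as well, and $n$ is large in terms of $m$, we obtain extended justified representation (EJR), using one extra seat with probability at most $1/n$.

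**Keywords:** Approval preferences, Committee voting, Uncertain preferences, Bayesian incentive compatibility

## 1 Introduction

In *approval-based committee (ABC) voting*, each voter names the candidates she approves and a fixed number of candidates is elected. Fairness is usually expressed by *justified representation (JR)* and its strengthenings PJR and EJR [3, 22], which protect large groups of voters who agree on some candidates.

Aziz, Kagita, Rastegari and Suzuki [5] consider a planner who has only probabilistic information about the approvals. They ask whether some committee is proportional with probability one. Often none is, and deciding this for JR is NP-complete in each of their four models. A planner who wants certainty must therefore collect ballots, and then meets a second obstacle. Peters [20] proved that deterministic rules cannot combine weak forms of proportionality, efficiency and strategyproofness. The typical manipulation is to hide an approval of a candidate who will win anyway.

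In this paper we show that the planner's probabilistic information can be used to overcome the second obstacle. For large electorates of independent voters, we construct randomized rules under which truthful voting is an exact Bayes–Nash equilibrium. Their proportionality guarantees hold for every committee they can elect, at every profile, including profiles of probability zero.

Approximate incentive compatibility would be easy. The planner can keep a committee chosen from the forecast unless the ballots show a violation. This leaves the incentive to free-ride intact.

*Example:* Suppose the forecast committee contains $z$, and $b$ replaces an unpopular member only when $n/k$ voters approve $b$ alone. A voter who approves $\{b,z\}$ gains by reporting $\{b\}$ whenever she might complete that group. The gain is exponentially small, but so is every other effect of her ballot. If $\{b,z\}$ is common and its holders follow this incentive, the forecast no longer describes the ballots.

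*Contributions.* Our main result concerns JR and PJR in the Lottery model, which covers all distributions with independent voters (Theorem 1). We construct a proportional rule that agrees with a strategyproof rule in expectation, even after the ballots of any $s$ voters have been fixed. For fixed $k$ and $\varepsilon$, the number $s$ can be linear in $n$. We then treat EJR in the Candidate-Probability model (Theorem 2) and the core in the Lottery model (Theorem 3). Table 1 lists the results with their restrictions.

| Axiom | Models | Quota | Seats | Incentives | Electorate |
|---|---|---|---|---|---|
| JR, PJR, PJR+ (T. 1) | Lottery, Cand. Prob., 3VA | $n/k$ if every committee misses $\varepsilon n$ voters in expectation; otherwise $(1+\varepsilon)n/k$ | $k$ | $s$-truthful | condition (2) |
| EJR, EJR+ (T. 2) | Cand. Prob., 3VA | $n/k$ | $k$, and one more with probability $\le 1/n$ | $1$-truthful | $n\ge n_0(m)$ |
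| Core (T. 3) | Lottery, Cand. Prob., 3VA | $2n/k$ | $k$ | $s$-truthful | condition (2) with $\varepsilon=1$ |

**Table 1.** Summary of results. The notions are defined in Sections 3 and 4; $1$-truthful means Bayesian incentive compatible.

The method is to cancel the incentives created on rare profiles by small changes on more likely profiles. The difficulty comes from candidates who must win on all typical profiles but may have to give up their seats on rare ones. Their winning probabilities cannot be adjusted on typical profiles. We prove that, for one of them at a time, an event in which it *may* be dropped is exponentially more likely than the event that forces us to drop it. Moreover, the first event can be chosen so that acting on it rewards no lie.

## 2 Related Work

Our uncertainty models are those of [5], where preferences are uncertain but voters are not strategic. Welfare in the same models is studied in [4]. Imber et al. [13] examine possible and necessary representation under incomplete ballots. Halpern et al. [11] and Kehne [14] obtain representation with high probability from sampled information. Springham et al. [24] run a greedy rule on a known distribution to find a committee that is likely to satisfy EJR+. Each of our constructions begins with a forecast step of that kind.

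The closest work on incentives is the impossibility theorem of Peters [20] and its party-approval counterpart by Delemazure et al. [10]. Lee [16] and Haret et al. [12] study proportionality in equilibria of voting games, and Sinay and Gonen [23] trade proportionality for resistance to manipulation. We know of no earlier work that combines exact Bayesian incentive compatibility with proportionality on every profile for general independent approval distributions.

Majumdar and Sen [17] study Bayesian incentives in single-winner voting, and Azevedo and Budish [2] study approximate incentives in large markets. Nissim et al. [19] obtain exact truthfulness by mixing an insensitive mechanism with one that has strict incentives. We use their idea in Theorem 2, together with Myerson's payment formula [18].

Our cancellation lemma rests on the anchored decomposition of a multivariate function [15]. It is in the spirit of results that turn approximate limited independence or indistinguishability into the exact property [1, 7]. Our notion of affordability is a Hall-type form of the payment conditions in priceability [21]. Theorem 3 uses the core existence theorem of Becker, Greger and Peters [6].

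## 3 Preliminaries

There are voters $V=[n]$, a set $C$ of $m$ candidates, and a committee size $1\le k<m$. A *profile* $\mathcal A=(A_1,\dots,A_n)$ lists approval sets $A_i\subseteq C$. For $T\subseteq C$, let $N(T)$ be the set of voters who approve some member of $T$. We write $N(c)$, $W+c$ and $W-c$ for $N(\{c\})$, $W\cup\{c\}$ and $W\setminus\{c\}$.

**Definition 1 (PJR+ and EJR+ [8]).** Let $q>0$ be a quota. A set $W\subseteq C$ satisfies *$q$-PJR+* if, for every $c\notin W$, every integer $\ell\ge1$ and every $V'\subseteq N(c)$ with $|V'|\ge\ell q$, we have $|W\cap\bigcup_{i\in V'}A_i|\ge\ell$. It satisfies *$q$-EJR+* if every such group contains a voter $i$ with $|A_i\cap W|\ge\ell$.

**Definition 2 (Core [3]).** A set $W$ is in the *$q$-core* if, for every nonempty $T\subseteq C$, fewer than $q|T|$ voters have $|A_i\cap T|>|A_i\cap W|$.

For $q=n/k$, PJR+ implies PJR and JR, and EJR+ implies EJR. For fixed $q$, all three properties pass from $W$ to its supersets.

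### 3.1 Uncertain Preference Models

We use the three models of [5] in which voters are independent.

1. **Lottery model.** Voter $i$ draws $A_i$ from an arbitrary distribution $\Delta_i$.
2. **Candidate-Probability model.** Voter $i$ approves $c$ with probability $p_{i,c}\in[0,1]$, independently over all pairs $(i,c)$.
3. **Three-Valued Approval (3VA) model.** In addition, $p_{i,c}\in\{0,\frac12,1\}$.

Each model is a special case of the previous one. Unless another law is named, $P$ and $\mathbb E$ refer to $\Delta=\prod_i\Delta_i$.

For a function $\varphi$ of the profile and $S\subseteq V$, let $E_S\varphi$ be its expectation when the ballots of $S$ are kept and all others are redrawn. The kept ballots may have probability zero. Put
$$\|\varphi\|_s=\max_{|S|\le s}\max_{\mathcal A}|E_S\varphi(\mathcal A)|,$$
and write $\varphi\equiv_s\psi$ if $\|\varphi-\psi\|_s=0$.

For a set $F$ of profiles, let $F^{+s}$ consist of the profiles obtained from a member of $F$ by changing at most $s$ ballots. If a random profile lands in $F$ after $s$ ballots are overwritten, it was in $F^{+s}$. Hence
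$$\|1_F\|_s\le P(F^{+s}).\tag{1}$$

### 3.2 Truthful Rules

A *rule* maps every profile to a lottery over sets of candidates, and may depend on $\Delta$. Its *marginal vector* $x(\mathcal A)$ lists the winning probabilities of the candidates. A voter's utility is the number of winners she approves.

**Definition 3.** A rule is *$s$-truthful* if, for all $S\subseteq V$ with $|S|\le s$, all $i\in S$, all $\mathcal A$ and all $A_i'\subseteq C$,
$$\sum_{c\in A_i}E_Sx_c(\mathcal A)\ \ge\ \sum_{c\in A_i}E_Sx_c(A_i',\mathcal A_{-i}).$$

The case $s=1$ is Bayesian incentive compatibility, and $s=n$ is strategyproofness in expectation. In general, truth-telling remains optimal when $s-1$ other voters cast arbitrary ballots that the voter can see. If $g$ is the marginal vector of an $n$-truthful rule and $x_c\equiv_s g_c$ for all $c$, then $x$ is $s$-truthful.

## 4 Cancelling the Influence of Small Groups

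In this section we show that a function which looks small to any $s$ voters can be imitated exactly by a small function with prescribed support. The two statements hold for any product distribution on a product of finite sets. Let $1\le s\le n$ and
$$K=\sum_{j\le s}\binom nj2^j\le(6n/s)^s.$$

**Lemma 1.** *Let $P(Y)>0$. For every function $\varphi$ there is a function $h$, depending linearly on $\varphi$, that vanishes outside $Y^{+s}$ and satisfies $h\equiv_s\varphi$ and $|h|\le K\|\varphi\|_s/P(Y)$.*

*Proof.* Define
$$h=\frac1{P(Y)}\sum_{|U|\le s}\ \sum_{S\subseteq U}(-1)^{|U\setminus S|}\,(E_S\varphi)\,(E_{V\setminus S}1_Y).$$
There are $K$ terms. The last factor lies in $[0,1]$ and vanishes outside $Y^{+s}$. This gives the support and the bound.

Now fix $T\subseteq V$ with $|T|\le s$. The two factors of a term depend on disjoint sets of voters, so
$$E_T\big[(E_S\varphi)(E_{V\setminus S}1_Y)\big]=(E_{S\cap T}\varphi)(E_{T\setminus S}1_Y).$$
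This depends on $S$ only through $S\cap T$, so the inner sum cancels when $U\not\subseteq T$. For $S\subseteq T$, the sum of $(-1)^{|U\setminus S|}$ over $S\subseteq U\subseteq T$ is zero unless $S=T$. Therefore $E_Th=(E_T\varphi)(E_\emptyset1_Y)/P(Y)=E_T\varphi$. ∎

**Corollary 1.** *Suppose $Y^{+s}\subseteq Z$ and $P(Y)\ge1-\frac1{4K}$. There is a function $w\equiv_s1$ that lies in $[\frac12,\frac32]$ on $Z$ and vanishes elsewhere.*

*Proof.* By (1), $\|1-1_Z\|_s\le 1-P(Y)$. Lemma 1 gives $h\equiv_s1-1_Z$, supported on $Z$, with $|h|\le\frac12$. Take $w=1_Z+h$. ∎

For $0<\varepsilon\le1$, our size condition is
$$n\ \ge\ c_0\,\frac{k^4}{\varepsilon^2}\Big(k+\ln m+s\ln\frac{6n}s\Big),\tag{2}$$
where $c_0$ is a sufficiently large absolute constant. Put
$$\eta=\Big\lfloor\frac{\varepsilon n}{20k^2}\Big\rfloor,\qquad\tau=\exp(-2\eta^2/n),\qquad\zeta=16km2^k\tau,\qquad\beta=\frac1{16kmK}.$$
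Condition (2) gives $\eta\ge1$, hence $\ln(1/\tau)\ge\varepsilon^2n/(800k^4)$, and
$$s\le\eta,\qquad K\zeta\le\beta/2.\tag{3}$$
By Hoeffding's inequality, a sum of at most $n$ independent $[0,1]$-valued variables deviates from its mean by at least $\eta$ in a given direction with probability at most $\tau$.

For $|R|<k$, let $x^R$ equal $1$ on $R$ and $(k-|R|)/(m-|R|)$ elsewhere. The latter value lies in $[\frac1m,1-\frac1m]$. The polytope $\{x\in[0,1]^C:\sum_cx_c=k\}$ has integral vertices, which gives the following.

**Observation 1.** *If $h\in\mathbb R^C$ vanishes on $R$, sums to zero and has all $|h_c|\le1/m$, then $x^R+h$ is the marginal vector of a lottery over $k$-sets containing $R$.*

## 5 JR and PJR

**Theorem 1.** *In the Lottery model, assume (2). Let $q\ge n/k$ satisfy*
$$\mathbb E|N(T)|\le kq-\varepsilon n\quad\text{for every $k$-set }T\subseteq C.\tag{4}$$
*Then there is an $s$-truthful rule that, at every profile, elects only $k$-sets satisfying $q$-PJR+.*

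For $q=(1+\varepsilon)n/k$, assumption (4) always holds. For $q=n/k$, it says that every committee leaves at least $\varepsilon n$ voters unrepresented in expectation. This is so if each voter's approval set is empty with probability at least $\varepsilon$. It is also so, with $\varepsilon=\gamma^k$, in the Candidate-Probability model with all $p_{i,c}\le1-\gamma$.

We prepare the proof with two lemmas. For $c\notin W$ and $T\subseteq W$, let $M(c,W,T)$ count the voters with $c\in A_i$ and $A_i\cap W\subseteq T$. Define the *claim* of $c$ by
$$\kappa(c,W)=\max_{T\subseteq W}\frac{M(c,W,T)}{|T|+1}.$$
Then $W$ satisfies $q$-PJR+ exactly when all claims are below $q$. Enlarging $W$ does not increase a claim, and changing one ballot changes it by at most $1$.

Call $W$ *affordable at price $p$* if $|N(T)|\ge p|T|$ for all $T\subseteq W$. Subsets of affordable sets are affordable.

**Lemma 2.** *If $W$ is affordable at price $p>0$ and $\kappa(c,W)\ge p$, then $W+c$ is affordable at price $p$. The same holds with all counts replaced by their expectations.*

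*Proof.* Choose $T$ with $M(c,W,T)\ge p(|T|+1)$, and let $U\subseteq W$. The voters counted by $M(c,W,T)$ lie in $N(c)$ and outside $N(U\setminus T)$. Thus
$$|N(U+c)|\ \ge\ M(c,W,T)+|N(U\setminus T)|\ \ge\ p(|U|+1).$$
The first inequality holds at every profile, so also in expectation. ∎

From now on the price is $p=q-7\eta$ unless stated otherwise. Since $(k+1)p>n$, affordable sets have at most $k$ members.

*The forecast.* Let $R$ be inclusion-maximal subject to $\mathbb E|N(T)|\ge(q-2\eta)|T|$ for all $T\subseteq R$. By (4), $|R|<k$. By Lemma 2, $\mathbb E\,M(c,R,T)<(q-2\eta)(|T|+1)$ for all $c\notin R$ and $T\subseteq R$.

Let $Y_0$ be the event that $\kappa(c,R)<q-\eta$ for all $c\notin R$ and $|N(T)|\ge p|T|+\eta$ for all nonempty $T\subseteq R$. Hoeffding's inequality and a union bound give $P(Y_0)\ge1-\zeta$. Throughout $Y_0^{+s}$, the set $R$ is affordable and satisfies $q$-PJR+.

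The next lemma is the central step. Call an event *$a$-decreasing* if it depends only on $N(a)$ and is preserved when $N(a)$ shrinks.

**Lemma 3.** *Let $\emptyset\ne R'\subseteq R$, and let $F$ be the event that $R'$ is not affordable. There are a candidate $a\in R'$, an $a$-decreasing event $G$, an event $Y$ and a function $w$ such that, with $Z=G\cap\{\kappa(a,R'-a)<q\}$:*

1. *$w\equiv_s1_G$, and $w$ lies in $[\frac12,\frac32]$ on $Z$ and vanishes elsewhere;*
2. *$Y^{+s}\subseteq Z\setminus F$ and $P(F^{+s})\le\zeta P(Y)$.*

*Proof.* Choose a nonempty $T\subseteq R'$ maximizing $\pi=P(|N(T)|<p|T|+\eta)$. Since $s\le\eta$, we have $P(F^{+s})\le2^k\pi$. If $\pi=0$, take any $a$, $G=Y=\emptyset$ and $w=0$. Assume $\pi>0$.

*A slightly weaker shortage of support is far more likely.* The variable $|N(T)|$ is a sum of independent Bernoulli variables, so its distribution function is log-concave on the integers. With $\Phi(z)=P(|N(T)|<z)$, the ratio $\Phi(z)/\Phi(z+2\eta)$ is therefore nondecreasing in $z$ wherever $\Phi(z)>0$.

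The mean $\mu$ of $|N(T)|$ is at least $(p+5\eta)|T|$, so $p|T|+\eta\le\mu-\eta$. For $H=\{|N(T)|<p|T|+3\eta\}$ we obtain
$$\frac{\pi}{P(H)}\le\frac{\Phi(\mu-\eta)}{\Phi(\mu+\eta)}\le\frac\tau{1-\tau}\le2\tau.$$

Write $\kappa_a=\kappa(a,R'-a)$. On $H$, the set $T$ is not affordable at price $p+3\eta$. Take a minimal subset $U\subseteq T$ that is not affordable at this price, and any $a\in U$. Lemma 2 gives $\kappa_a\le\kappa(a,U-a)<p+3\eta$. So every profile in $H$ has some $a\in T$ with $\kappa_a<p+3\eta$.

*A small claim can be recognized from $N(a)$ alone.* Call the set of profiles with a given value of $N(a)$ an *$a$-fibre*. Give it the product law obtained by conditioning each $\Delta_i$ on whether $a\in A_i$. Where a condition has probability zero, fix an arbitrary law on the ballots that meet it. Let
$$\rho_a=\max_{U\subseteq R'-a}\frac{\mathbb E[M(a,R'-a,U)\mid N(a)]}{|U|+1}.$$
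Each numerator is a sum over $i\in N(a)$ of fixed numbers in $[0,1]$. Hence $\rho_a$ is nondecreasing in $N(a)$, and one ballot changes it by at most $1$. On every fibre, Hoeffding's inequality gives
$$P\big(|\kappa_a-\rho_a|\ge\eta\ \big|\ N(a)\big)\le2^k\tau.\tag{5}$$

For $a\in T$, inequality (5) stays true if we also condition on $N(T)$. Indeed, $\kappa_a$ involves only the ballots of voters in $N(a)$, and these voters belong to $N(T)$ automatically.

The event $H$ is determined by $N(T)$, and $k2^k\tau\le\frac12$. So, conditional on $H$, with probability at least $\frac12$ all $a\in T$ have $|\kappa_a-\rho_a|<\eta$. Consequently some fixed $a\in T$ satisfies
$$P(\rho_a<p+4\eta)\ \ge\ \frac{P(H)}{2k}\ \ge\ \frac\pi{4k\tau}.\tag{6}$$

*The events.* Let $G=\{\rho_a<p+5\eta\}$, which is $a$-decreasing. On a fibre inside $G$, the event $\kappa_a<p+6\eta$ has probability at least $1-2^k\tau\ge1-\frac1{4K}$. After $s$ changes of ballots, it still implies $\kappa_a<q$.

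Define $w$ on each such fibre by Corollary 1, and put $w=0$ outside $G$. Fix any $s$ or fewer ballots, and condition on which other voters approve $a$. This determines the fibre, and the conditional mean of $w$ is the value of $1_G$ on it. Averaging proves property 1.

Finally, let $Y=\{\rho_a<p+4\eta,\ \kappa_a<p+5\eta\}\setminus F^{+s}$. Then $Y^{+s}\subseteq Z\setminus F$. By (5), (6) and $\zeta\le1$,
$$P(Y)\ \ge\ \frac\pi{8k\tau}-2^k\pi\ \ge\ \frac\pi{16k\tau}.$$
Thus $P(F^{+s})\le2^k\pi\le\zeta P(Y)$. ∎

*Proof of Theorem 1.* Let $r=|R|$, $R_r=R$ and $B=C\setminus R$. For $j=r,\dots,1$, apply Lemma 3 to $R_j$, obtaining $F_j,a_j,G_j,Z_j,Y_j,w_j$, and put $R_{j-1}=R_j-a_j$. Then $F_1\subseteq\dots\subseteq F_r$. At a given profile, let $R^*$ be the largest affordable set among $\emptyset=R_0\subset\dots\subset R_r$. Thus $a_j\in R^*$ exactly when the profile is outside $F_j$.

*A strategyproof target.* Let
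$$g=x^R+\beta\sum_{j=1}^r1_{G_j}\Big(\frac{1_B}{|B|}-1_{\{a_j\}}\Big).$$
The vector in parentheses has nonpositive value for a voter who approves $a_j$, and nonnegative value for a voter who does not. Since $G_j$ is $a_j$-decreasing, a truthful report maximizes every summand. So $g$ is $n$-truthful. It suffices to construct a rule satisfying $q$-PJR+ with $x_c\equiv_sg_c$ for all $c$.

*Two kinds of outcome.* Call a vector *feasible* at a profile if it is the marginal vector of a lottery over $k$-sets satisfying $q$-PJR+. Feasible vectors form a convex set.

On $Y_0^{+s}$, put $f=x^R$. Elsewhere, extend $R^*$ to a maximal affordable set, pad it to size $k$, and let $f$ be its indicator. By Lemma 2, $f$ is feasible. It always equals $1$ on $R^*$.

On $Z_j\setminus F_j$, extend $R^*-a_j$ to a maximal affordable subset of $C-a_j$, and pad it to size $k$ within $C-a_j$. Let $f^j$ be its indicator. The claim of $a_j$ is below $q$ because the set contains $R_{j-1}$. The other claims are below $q$ by Lemma 2. So $f^j$ is feasible.

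*Matching the target on $R$.* Put
$$y=f+\sum_{j=1}^r\lambda_j(f^j-f),\qquad\lambda_j=\beta w_j(1-1_{F_j})+h_j,$$
where $h_j$ will be supported on $Y_j^{+s}$ and satisfy $|h_j|\le\beta/2$. By Lemma 3, $\lambda_j$ then lies in $[0,2\beta]$ and vanishes outside $Z_j\setminus F_j$. Hence $y$ is well defined and feasible.

Outside $F_j$ we have $y_{a_j}=1-\lambda_j$. On $F_j$, the vector $y$ involves only $h_1,\dots,h_{j-1}$. We can therefore choose the $h_j$ in increasing order of $j$. Let
$$\varphi_j=1_{F_j}\,(y_{a_j}-1+\beta w_j).$$
Then $|\varphi_j|\le1_{F_j}$, so $\|\varphi_j\|_s\le\zeta P(Y_j)$. Lemma 1 gives $h_j\equiv_s\varphi_j$, supported on $Y_j^{+s}$, with $|h_j|\le K\zeta\le\beta/2$. If $P(Y_j)=0$, then $h_j=0$ has these properties. Now
$$y_{a_j}=1-\beta w_j+\varphi_j-h_j\ \equiv_s\ 1-\beta1_{G_j}=g_{a_j}.$$

*Matching the target on $B$.* For $c\in B$, we have $|g_c-y_c|\le3k\beta$ on $Y_0^{+s}$ and $|g_c-y_c|\le1$ elsewhere. So $\|g_c-y_c\|_s\le3k\beta+\zeta\le4k\beta$. Lemma 1, applied with $Y_0$, gives $v_c\equiv_sg_c-y_c$, supported on $Y_0^{+s}$, with
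$$|v_c|\le8kK\beta=\frac1{2m}.$$
Both $g$ and $y$ sum to $k$, so $\sum_{c\in B}(g_c-y_c)=\sum_{a\in R}(y_a-g_a)\equiv_s0$. The linearity and the bound in Lemma 1 imply $\sum_{c\in B}v_c=0$ at every profile.

Put $v=0$ on $R$ and $x=y+v$. Then $x_c\equiv_sg_c$ for all $c$. Outside $Y_0^{+s}$, $x=y$ is feasible. On $Y_0^{+s}$, the vector $x^R$ has weight $\omega=1-\sum_j\lambda_j\ge\frac12$ in $y$. Passing to $x$ replaces it by $x^R+v/\omega$, which is feasible by Observation 1. ∎

## 6 Results for EJR and the Core

In Theorem 1, the event in which a member of $R$ is dropped depends only on who approves that member. EJR can force a member out although it has lost no supporters, because they have also come to approve other candidates. The event must then depend on other approvals too. We make those approvals truthful first, and use their winning probabilities as a currency.

**Theorem 2.** *For all $m$ and $0<\varepsilon\le1$ there is $n_0$ with the following property. Every Candidate-Probability instance with $n\ge n_0$ has a Bayesian incentive compatible rule that elects only sets satisfying $q$-EJR+, for $q=(1+\varepsilon)n/(k+1)$. At every profile, the rule elects $k$ candidates with probability at least $1-1/n$, and $k+1$ otherwise.*

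The choice $\varepsilon=1/k$ gives the usual quota $n/k$. If $k\ge2$ is a hard limit, applying the theorem to $k-1$ gives at most $k$ winners and quota $(1+\varepsilon)n/k$.

In the proof, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$ and $\varepsilon$, and $n$ is large. Put $\theta=1/(k+1)$, $\delta=\varepsilon\theta/5$ and
$$\Gamma(c,W)=\frac1n\sum_{i\in N(c)}\frac1{|A_i\cap W|+1}.$$
Call $W$ *$z$-stable* if $\Gamma(c,W)\le\theta+z$ for all $c\notin W$. A violation of $q$-EJR+ gives $\Gamma(c,W)\ge q/n=\theta+5\delta$. So $4\delta$-stable sets and their supersets satisfy $q$-EJR+.

Under any distribution of profiles, some $k$-set $W$ is *$0$-stable in expectation*, meaning $\mathbb E\,\Gamma(c,W)\le\theta$ for all $c\notin W$. This is the swap argument for Proportional Approval Voting [3]. Let $W$ maximize the expectation of $\frac1n\sum_i\sum_{t=1}^{|A_i\cap W|}1/t$. Adding $c$ gains $\mathbb E\,\Gamma(c,W)$. The losses from deleting one of the $k+1$ members of $W+c$ sum to at most $1$, so one of them is at most $\theta$. Optimality then bounds the gain by $\theta$.

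For $|R|\le k$, let $F(R)$ be the event that no $k$-set containing $R$ is $4\delta$-stable. Let $\pi(R)$ be the probability that none is $3\delta$-stable. Then $P(F(R)^{+1})\le\pi(R)$, the function $\pi$ is nondecreasing in $R$, and $\pi(\emptyset)=0$. Fix a $k$-set $R_0$ that is $0$-stable in expectation under $\Delta$. By Hoeffding's inequality, $\pi(R_0)\le\exp(-\Omega(n))$.

**Lemma 4.** *Let $R\subseteq R_0$ and $\pi=\pi(R)>0$. There are a $k$-set $W$ with $D=R\setminus W\ne\emptyset$, an event $Y$, and functions $L_i:2^C\to[\delta,\pi^{-O(1/n)}]$ with $\mathbb E L_i=1$, such that the following hold for $\Lambda=\prod_iL_i(A_i)$ and the product law $Q=\prod_i(L_i\Delta_i)$.*

1. *$L_i(A)$ depends only on $A\setminus R$ and $|A\cap D|$. It is nonincreasing in $|A\cap D|$, and it takes its minimum value at every $A\subseteq R$.*
2. *$Q(Y)\ge1-\exp(-\Omega(n))$.*
3. *Throughout $Y^{+1}$, the set $W$ is $4\delta$-stable, $F(R)$ does not occur, and $\Lambda\le\pi^{-1+\delta/4}$.*

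*Proof.* Consider maps $\chi$ that assign to each $k$-set $X\supseteq R$ a candidate $\chi(X)\notin X$. There are $O(1)$ of them. For an integer $t\ge0$, let $H_t$ be the event that
$$\Gamma(\chi(X),X)>\theta+3\delta-t/n\quad\text{for all such }X.$$
Fix $\chi$ with $P(H_0)=\Omega(\pi)$. The events $H_t$ increase, so some $t<\lfloor\delta n\rfloor$ satisfies
$$P(H_{t+1})/P(H_t)\le P(H_0)^{-1/\lfloor\delta n\rfloor}\le\pi^{-O(1/n)}.$$
Put $H=H_t$ and $L_i^*=E_{\{i\}}1_H/P(H)$. Since $H^{+1}\subseteq H_{t+1}$, inequality (1) gives $L_i^*\le\pi^{-O(1/n)}$.

The contribution of a ballot $A$ to $\Gamma(\chi(X),X)$ depends only on $A\setminus R$ and $|A\cap R|$. It is nonincreasing in $|A\cap R|$, and it is zero if $A\subseteq R$. So $L_i^*$ has property 1 with $R$ in place of $D$. The same is true of $L_i'=(1-\delta)L_i^*+\delta$.

The law $L_i^*\Delta_i$ is that of $A_i$ conditional on $H$, and $\Gamma$ is a sum of one-voter terms. Hence, under $Q'=\prod_i(L_i'\Delta_i)$, every $\Gamma(\chi(X),X)$ has mean above $\theta+\delta$. Choose a $k$-set $W$ that is $0$-stable in expectation under $Q'$. It cannot contain $R$, so $D\ne\emptyset$.

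Let $L_i(A)$ be the mean of $L_i'$ when the approvals in $R\cap W$ are redrawn with probabilities $p_{i,c}$. The range and property 1 are inherited from $L_i'$. Independence across candidates gives $\mathbb EL_i=1$.

We check that $W$ is also $0$-stable in expectation under $Q$. Fix $c\notin W$ and the approvals of voter $i$ outside $R\cap W$. Both $L_i'$ and her contribution to $\Gamma(c,W)$ are nonincreasing functions of $|A_i\cap R\cap W|$. By Chebyshev's association inequality, replacing $L_i'$ by its conditional mean $L_i$ does not increase the expectation of their product.

Next,
$$\mathbb E_Q\ln\Lambda=\sum_i\mathbb E[L_i\ln L_i]\le(1-\delta)\sum_i\mathbb E[L_i^*\ln L_i^*]\le(1-\delta)\ln\frac1{P(H)}.$$
The first inequality is convexity of $z\ln z$. The second holds because the relative entropy of $P(\cdot\mid H)$ from the product law $\Delta$ is at least the sum of the relative entropies of its marginals; see [9].

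Since $\ln(1/\pi)=\Omega(n)$, the right side is at most $(1-\frac34\delta)\ln(1/\pi)$. For the same reason, each $\ln L_i$ ranges over an interval of length $O(\ln(1/\pi)/n)$. Put
$$Y=\{W\text{ is $\delta$-stable and }\Lambda\le\pi^{-1+\delta/2}\}\setminus F(R)^{+1}.$$
By Hoeffding's inequality, the event in braces has $Q$-probability at least $1-\exp(-\Omega(n))$. Its intersection with $F(R)^{+1}$ has $Q$-probability at most $\pi^{-1+\delta/2}\cdot\pi$. This proves property 2. One ballot changes $\Gamma$ by at most $1/n$ and $\ln\Lambda$ by $O(\ln(1/\pi)/n)$, which proves property 3. ∎

*Proof of Theorem 2.* For $j=1,2,\dots$, as long as $\pi_j=\pi(R_{j-1})>0$, apply Lemma 4 to $R_{j-1}$. Call the results $W_j,D_j,Y_j,L_{j,i},\Lambda_j,Q_j$, and put $R_j=R_{j-1}\setminus D_j$. The process stops after $J\le k$ steps, with $\pi(R_J)=0$.

For level $0$, put $W_0=R_0$, $D_0=C\setminus R_0$, $L_{0,i}=\Lambda_0=1$, $Q_0=\Delta$ and $R_{-1}=R_0$. Let $Y_0$ now be the event that $R_0$ is $\delta$-stable. Write $B_j=C\setminus R_j=D_0\cup\dots\cup D_j$.

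Choose the scales
$$\sigma_0=\frac1{2n},\qquad\sigma_j=\pi_j^{\,1-\delta/(8j)}\quad(j\ge1).$$
The $\pi_j$ are nonincreasing and exponentially small. Therefore, for all $j$ and all $l>j$,
$$\pi(R_{j-1})\le\sigma_j\exp(-\Omega(n)),\qquad\sigma_l\max_{i,A}L_{l,i}(A)\le\sigma_j\exp(-\Omega(n)).\tag{7}$$

*The rule.* The *default* outcome is a $4\delta$-stable $k$-set containing $R_j$, for the least $j\ge0$ for which one exists. If there is no such $j$, it is any $0$-stable $k$-set.

Let $\lambda_j=\sigma_j\Lambda_j1_{Y_j^{+1}}$. By property 3, $\sum_{j=0}^J\lambda_j\le1/n$. With probability $\lambda_j$, elect $W_j$ and at most one member of $D_j$, choosing $a\in D_j$ with probability $\frac1{2m}+h_a$. Here $h_a$ is a function of the profile, to be chosen with $|h_a|\le\frac1{2m}$. With the remaining probability, elect the default. Every outcome satisfies $q$-EJR+, and the sizes are as claimed.

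*Its marginals.* Members of $R_J$ win at every profile outside $F(R_J)$. So they win with probability one whatever a single voter reports.

For $a\in D_j$ we have $x_a=y_a+\lambda_jh_a$, where $y$ is the marginal vector when all the functions $h_a$ are zero. Put
$$\alpha_j=\Big(1-\frac1{2m}\Big)\sigma_j,\qquad g_a=\begin{cases}\sigma_0/(2m)&j=0,\\1-\alpha_j\Lambda_j&j\ge1.\end{cases}$$
A level $l<j$ does not affect $a$, because on $Y_l^{+1}$ both $W_l$ and the default contain $a$. Outside $F(R_{j-1})$, and in particular on $Y_j^{+1}$, the default contains $a$ if $j\ge1$ and omits it if $j=0$. Hence
$$|y_a-g_a|\le1_{F(R_{j-1})}+\sigma_j\Lambda_j(1-1_{Y_j^{+1}})+\sum_{l>j}\sigma_l\Lambda_l.$$
For any $\varphi$ we have $E_{\{i\}}(\Lambda_j\varphi)=L_{j,i}\,E^{Q_j}_{\{i\}}\varphi$, where the superscript indicates redrawing from $Q_j$. Using (1), (7) and $L_{j,i}\ge\delta$, we get
$$|E_{\{i\}}(y_a-g_a)|\le\sigma_jL_{j,i}\exp(-\Omega(n)).$$

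Now let $t_{i,a}:2^C\to\mathbb R$ be any functions with $|t_{i,a}|=O(\sigma_j/n^2)$ for $a\in D_j$. Put
$$\varphi_a=g_a-y_a+\sum_i\big(t_{i,a}(A_i)-\mathbb E\,t_{i,a}\big).$$
Under $Q_j$ we have $\|\varphi_a/(\sigma_j\Lambda_j)\|_1=O(n^{-2})$. Apply Lemma 1 to this function under $Q_j$, with $s=1$, $K=2n+1$ and $Y=Y_j$. It yields $h_a$ with $|h_a|=O(1/n)$ and $\lambda_jh_a\equiv_1\varphi_a$ under $\Delta$.

Consequently, when voter $i$ reports $A$, candidate $a\in D_j$ wins with probability
$$\text{a constant}-\alpha_jL_{j,i}(A)+t_{i,a}(A),\tag{8}$$
where the constant does not depend on $A$. For $j=0$ the middle term is constant too.

*The transfers.* We take $t_{i,a}(A)$ to be the sum of the following terms over all levels $j$.

- A *bonus* of $\sigma_jn^{-2}|A\cap B_j|^{-1/2}$ is added to each member of $A\cap B_j$.
- If $j\ge1$ and $b=A\cap B_{j-1}$ is nonempty, a *charge* is subtracted from the first member of $b$ in a fixed order. With $b$ fixed, write $L_{j,i}(A)=\ell(d)$, where $d=|A\cap D_j|$. The charge is $\alpha_j\sum_{u=1}^du\,(\ell(u-1)-\ell(u))$.

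By (7), these transfers obey the required bound. The *terms of level $j$* in (8) are its bonus, its charge, and $-\alpha_jL_{j,i}$ on $D_j$. They depend only on $A\cap B_j$ and affect only candidates in $B_j$.

*Truthfulness.* Suppose voter $i$ has approval set $A$ and reports $A'$. Level $j$ gives her the same utility under both reports if $A\cap B_j$ is empty or equals $A'\cap B_j$. If every level is of this kind, she gains nothing. Otherwise, let $j$ be the first level that is not.

Put $X=A\cap B_j$ and $X'=A'\cap B_j$. The bonus of level $j$ is worth $\sigma_jn^{-2}\sqrt{|X|}$ under the truth. Under the lie it is worth $\sigma_jn^{-2}|X\cap X'|/\sqrt{|X'|}$, or zero if $X'$ is empty. Since $\emptyset\ne X\ne X'$, she loses $\Omega(\sigma_j/n^2)$.

For $j\ge1$, the other terms of level $j$ give her no gain. By the choice of $j$ there are two cases.

- If $A\cap B_{j-1}=\emptyset$, the charge does not affect her. Also $A\subseteq R_{j-1}$, so the truth minimizes $L_{j,i}$.
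- Otherwise both reports have the same nonempty $b$. With $d=|A\cap D_j|$ and $d'=|A'\cap D_j|$, these terms cost her
$$\alpha_j\Big(d\,\ell(d')+\sum_{u=1}^{d'}u\,(\ell(u-1)-\ell(u))\Big).$$
Raising $d'$ from $u-1$ to $u$ changes this by $\alpha_j(u-d)(\ell(u-1)-\ell(u))$. Since $\ell$ is nonincreasing, $d'=d$ is optimal.

By (7), the later levels change her utility by at most $\sigma_j\exp(-\Omega(n))$. This is less than the lost bonus, so the lie is unprofitable. ∎

For the core we use the following theorem of Becker, Greger and Peters [6]. Let $1\le k'<m$ and $n/(k'+1)<q'\le n/k'$. Every profile has a $k'$-set $W$, reserves $r_i$, and payments $b_{i,c}$ for $c\in A_i\cap W$, such that
$$0\le b_{i,c}\le r_i,\qquad r_i+\sum_{c\in A_i\cap W}b_{i,c}=1,$$
$$\sum_{i\in N(c)}b_{i,c}\le q'\quad(c\in W),\qquad\sum_{i\in N(c)}r_i<q'\quad(c\notin W).$$
Moreover, every $k'$-set with such reserves and payments is in the $q'$-core.

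**Theorem 3.** *In the Lottery model, let $k\ge2$ and assume (2) with $\varepsilon=1$. There is a rule that, at every profile, elects only $k$-sets in the $(2n/k)$-core, and whose marginal vector is $\equiv_s$ to a constant vector. In particular, it is $s$-truthful.*

*Proof.* Let $k'=\lfloor k/2\rfloor$ and $q'=4n/(2k+1)$. Both $q'$ and $2n/k$ lie in the range of the cited theorem, and $q'+2\eta<2n/k$.

Suppose first that the probabilities are rational. Replace each voter $i$ by the same large number of copies, of which a fraction $\Delta_i(A)$ has ballot $A$. Apply the cited theorem with the quota scaled accordingly, and average over the copies of each pair $(i,A)$. Ballots of probability zero receive reserve $1$.

We obtain a $k'$-set $R$, with reserves and payments that depend only on $i$ and $A_i$. They meet the individual constraints, and each of the $m$ totals has expectation at most $q'$. For irrational probabilities, the same follows by approximation and compactness.

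Let $Y$ be the event that all totals are below $q'+\eta$. Then $P(Y)\ge1-\zeta$, and $R$ is in the $(2n/k)$-core throughout $Y^{+s}$. Put $f=x^R$ on $Y^{+s}$. Elsewhere, let $f$ be the indicator of a $k$-set that contains $R$ and a $k'$-set in the $(2n/k)$-core of the profile.

The vector $x^R-f$ vanishes on $R$, sums to zero, and has $\|x^R_c-f_c\|_s\le\zeta$ for all $c$. Apply Lemma 1 to each coordinate. The resulting vector $h$ is supported on $Y^{+s}$, vanishes on $R$, sums to zero, and satisfies $|h_c|\le2K\zeta\le1/m$. By Observation 1, $f+h$ is the marginal vector of a rule with the required outcomes, and $f+h\equiv_sx^R$. ∎

## 7 Conclusion

In large electorates of independent voters with known distributions, exact Bayesian incentive compatibility can be combined with proportionality on every profile. The guarantees have the restrictions shown in Table 1. PJR at the usual quota needs assumption (4). EJR needs independence across candidates and a rarely used extra seat. The core is obtained only at twice the usual quota. We do not know whether any of these restrictions is necessary.

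The results establish existence. The rules use the distributions exactly and stay close to a fixed lottery on typical profiles, and we claim neither polynomial running time nor any efficiency axiom. It would be interesting to find efficiently computable rules with these guarantees, and to treat voters who are independent only conditionally on an unknown common state.
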